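# A Smooth Exact Penalty Function for Calm Degenerate Problems and Globalization of Stabilized Sequential Quadratic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract** The exactness theory of the smooth penalty functions of Fletcher and of Di Pillo and Grippo rests on linear independence of the constraints' gradients. We construct a penalty function free of this restriction, for problems with twice continuously differentiable data and a closed convex cone constraint. Its value at a point is obtained by solving one convex subproblem built from first-order information at that point. The function is continuously differentiable without any constraint qualification, and its gradient is locally Lipschitz if the second derivatives of the data are. Wherever its proximal parameter dominates these second derivatives, it has the same stationary points and local minimizers as the classical nonsmooth penalty function. It is therefore exact for calm problems, in particular under the Mangasarian–Fromovitz condition. We use it to globalize the stabilized sequential quadratic programming method by linesearch. If the penalty parameter is not capped and the primal iterates are bounded, then either all their accumulation points satisfy the Karush–Kuhn–Tucker conditions, or one of them violates an extended Robinson condition. For equality and inequality constraints and locally Lipschitz second derivatives, suppose that the parameters settle, that any cap is large enough, and that a primal-dual accumulation point satisfies the second-order sufficient condition. Then full steps are ultimately taken, and convergence is quadratic. This extends to semialgebraic cones under growth and error bound assumptions.

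**Keywords** Exact penalty function · Stabilized sequential quadratic programming · Degenerate constraints · Calmness · Global convergence · Maratos effect

**Mathematics Subject Classification** 65K05 · 90C30 · 90C55

## 1 Introduction

The stabilized sequential quadratic programming method (sSQP) originates in [1, 2]. For equality and inequality constraints, its local superlinear convergence needs only the second-order sufficient condition [3]. For equality constraints, noncriticality of the multiplier is enough [4]; see also [5, Chapter 7]. The method is thus suited to degenerate problems, whose Lagrange multipliers are not unique. What it lacks is a merit function suited to the same problems.

Izmailov, Solodov and Uskov [6] proposed to use the smooth penalty function of Di Pillo and Grippo [7]. For equality constraints, they proved that linesearch for this function preserves fast convergence, and that accumulation points are stationary for it. On degenerate problems, however, that function need not be exact. Its global minimizers can be infeasible for all values of the penalty parameters (Example 6.1).

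This difficulty is not specific to [7]. Differentiable exact penalty functions have been developed since [8, 9] under linear independence of the constraints' gradients, or under closely related nondegeneracy conditions; see [10–14]. By contrast, the nonsmooth penalty function is exact at a local solution if and only if the problem is calm there [15], and calmness allows nonunique multipliers.

In this article, we close this gap. We construct a function $\varphi$ of the primal variables which, like Fletcher's, is determined by the data and their first derivatives at the given point. For twice continuously differentiable data, it has the following properties.

- It is continuously differentiable for any closed convex cone constraint. Its gradient is locally Lipschitz if the second derivatives of the data are (Theorem 3.1).
- Where its proximal parameter dominates the second derivatives, it has the same stationary points and local minimizers as the nonsmooth penalty function (Theorem 3.2).
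- If, in addition, the cone is semialgebraic and the second derivatives are locally Lipschitz, there is no Maratos effect at points where the nonsmooth penalty function grows quadratically (Theorem 5.1).

To our knowledge, no penalty function of this pointwise kind was known to have the first two properties, even for inequality constraints satisfying the Mangasarian–Fromovitz constraint qualification (MFCQ). The construction comes from sSQP itself: the subproblem defining $\varphi$ is stabilized in the dual variables, with a parameter proportional to the squared length of its own primal step.

We next discuss the closest constructions. Our function is the maximum, over multipliers, of the Lagrangian minus a weighted square of its gradient. With a constant weight, the maximized expression is the dual penalty function of Han and Mangasarian [16]. Its maximum is then the value of a linearized subproblem, as used in [9] and studied in [17], and this value is nonsmooth even under MFCQ (Example 6.2). A denominator affine in the multipliers occurs in the dual of the moving balls subproblem [18]. The new ingredient here is a *strongly concave* denominator.

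Our proof of exactness follows the pattern known for the forward-backward envelope [19], in which constraints are not linearized. The Moreau envelope of the nonsmooth penalty function is also smooth and exact [20], but evaluating it means solving a problem with the original nonlinear data. The function of [21] uses an extra variable and is not differentiable at solutions. Smoothing methods such as [22] work with approximations of the exact penalty function.

Other globalizations of sSQP rely on augmented Lagrangian iterations [23–25] or on inexact restoration [26]. For recent local analyses, see [27, 28], the latter devoted to the primal rate. Our algorithm follows the linesearch approach of [6], but allows inequality and conic constraints. Its stabilization parameter depends on the primal iterate only, in the spirit of [2]. Under the assumptions of Theorem 5.2, this also makes the primal sequence by itself Q-superlinearly convergent.

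Section 2 fixes the setting. Section 3 contains the construction and the main theorems. The algorithm and its global convergence are presented in Section 4, and its rate in Section 5. Section 6 gives examples that delimit the results.

## 2 Problem Setting and Preliminaries

We consider the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad G(x)\in K, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ and $G:\mathbb R^n\to\mathbb R^l$ are twice continuously differentiable, and $K$ is a closed convex cone with polar $K^\circ$. Equality and inequality constraints correspond to $K=\{0\}\times\mathbb R^m_-$. Set

$$L(x,\lambda):=f(x)+\langle\lambda,G(x)\rangle,\qquad g:=\frac{\partial L}{\partial x},\qquad H:=\frac{\partial^2L}{\partial x^2}.$$

Vector norms are Euclidean, and matrix norms are the induced ones. For a closed convex set $S$, we write $N_S$ for its normal cone and $\pi_S$ for the projection onto it. The Karush–Kuhn–Tucker (KKT) system of (1) is $g(x,\lambda)=0$, $G(x)\in N_{K^\circ}(\lambda)$. Its residual is

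$$R(x,\lambda):=\|g(x,\lambda)\|+\|\lambda-\pi_{K^\circ}(\lambda+G(x))\|.$$

The set of multipliers associated with a KKT point $\bar x$ is denoted by $\mathcal M(\bar x)$.

Given $(x,\lambda)$ and $\sigma>0$, an sSQP direction $(\zeta,\eta)$ is a solution of

$$H(x,\lambda)\zeta+G'(x)^{\rm T}\eta=-g(x,\lambda),\qquad G(x)+G'(x)\zeta-\sigma\eta\in N_{K^\circ}(\lambda+\eta). \tag{2}$$

For $\rho>0$, let $\Lambda:=\{\lambda\in K^\circ:\|\lambda\|\le\rho\}$. The nonsmooth penalty function is

$$P(x):=f(x)+\rho\operatorname{dist}(G(x),K)=\max_{\lambda\in\Lambda}L(x,\lambda). \tag{3}$$

We call $(x,\lambda)\in\mathbb R^n\times\Lambda$ a *stationary pair*, and $x$ a stationary point of $P$, if $g(x,\lambda)=0$ and $L(x,\lambda)=P(x)$. Local minimizers of $P$ are stationary, by Danskin's theorem. The KKT pairs with $\|\lambda\|\le\rho$ are exactly the stationary pairs with feasible $x$. Moreover, $\langle\lambda,G(x)\rangle\le\|\lambda\|\operatorname{dist}(G(x),K)$ for $\lambda\in K^\circ$. Hence every stationary pair with $\|\lambda\|<\rho$ is a KKT pair.

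Using the characterization in [15], we say that (1) is *calm* at a local solution if this solution locally minimizes $P$ for some $\rho$. We shall also use the condition

$$\lambda\in K^\circ,\quad G'(x)^{\rm T}\lambda=0,\quad\langle\lambda,G(x)\rangle\ge0\quad\Longrightarrow\quad\lambda=0. \tag{4}$$

At feasible points, (4) is Robinson's constraint qualification, which becomes MFCQ for equality and inequality constraints. At local solutions, it implies calmness [29, Section 3.4.2]. At infeasible points, (4) is an extended form of that qualification.

Finally, let $\|G''(x)\|:=\max_{\|\lambda\|=1}\|\sum_i\lambda_iG_i''(x)\|$. Our estimates involve an open convex set $\Omega$ and a constant $\ell$ such that

$$\|f''(x)\|+\rho\|G''(x)\|\le\ell\qquad\forall\,x\in\Omega. \tag{5}$$

Such an $\ell$ exists for every bounded $\Omega$.

## 3 The Smooth Exact Penalty Function

### 3.1 Construction

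For $\rho>0$ and a proximal parameter $c>0$, define

$$a(\lambda):=c\left(2-\frac{\|\lambda\|^2}{\rho^2}\right),\qquad\theta(x,\lambda):=L(x,\lambda)-\frac{\|g(x,\lambda)\|^2}{2a(\lambda)},$$

$$\varphi(x):=\max_{\lambda\in\Lambda}\theta(x,\lambda). \tag{6}$$

Note that $c\le a(\lambda)\le2c$ on $\Lambda$. We have $\theta(x,\lambda)=\min_d m(x;d,\lambda)$, where

$$m(x;d,\lambda):=L(x,\lambda)+\langle g(x,\lambda),d\rangle+\frac{a(\lambda)}2\|d\|^2.$$

Since $m$ is concave in $\lambda$, so is $\theta$. Thus (6) is a convex problem, with data $f(x)$, $G(x)$, $f'(x)$ and $G'(x)$.

**Lemma 3.1** *Let $\mu$ be a maximizer in (6), and set*

$$\xi:=-\frac{g(x,\mu)}{a(\mu)},\qquad s:=\frac{c\|\xi\|^2}{\rho^2},\qquad w:=G(x)+G'(x)\xi-s\mu. \tag{7}$$

*Then $w\in N_\Lambda(\mu)$, and for all $d\in\mathbb R^n$ and $\lambda\in\Lambda$,*

$$m(x;\xi,\lambda)+\frac s2\|\lambda-\mu\|^2\le\varphi(x)\le m(x;d,\mu)-\frac c2\|d-\xi\|^2. \tag{8}$$

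*The vector $\xi=\xi(x)$ does not depend on the choice of $\mu$. If $\xi(x)\ne0$, then $\mu$ is unique.*

*Proof* The gradients of $\theta(x,\cdot)$ and $m(x;\xi,\cdot)$ at $\mu$ both equal $w$. In particular, $w\in N_\Lambda(\mu)$. The function $m(x;\xi,\cdot)$ is quadratic with Hessian $-sI$. The function $m(x;\cdot,\mu)$ is quadratic with Hessian $a(\mu)I$ and minimizer $\xi$. As $m(x;\xi,\mu)=\varphi(x)$, this gives (8).

Let $\tilde\mu$ be another maximizer, with corresponding vector $\tilde\xi$. Applying (8) to both pairs, we obtain

$$\varphi(x)+\frac c2\|\xi-\tilde\xi\|^2\le m(x;\xi,\tilde\mu)\le\varphi(x)-\frac s2\|\mu-\tilde\mu\|^2.$$

Both uniqueness assertions follow. □

If $\|\mu\|<\rho$, then $(\xi,\mu)$ solves the sSQP system (2) at $(x,0)$, with $\sigma=s$ and with the Hessian replaced by $a(\mu)I$. If $K=\{0\}$, then (7) gives

$$\big(G'(x)G'(x)^{\rm T}+tI\big)\mu=a(\mu)G(x)-G'(x)f'(x)$$

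for some $t\ge0$. In that case $\mu$ is a regularized multiplier estimate of Fletcher's type (cf. [14]), with the amount of regularization determined by $x$.

### 3.2 Smoothness

The maximizer $\mu$ may be discontinuous where $\xi$ vanishes. The next proof shows that its variation, once multiplied by $\|\xi\|$, is nevertheless Lipschitz. This suffices for the gradient of $\varphi$.

**Theorem 3.1** *For any $\rho>0$ and $c>0$, the following assertions hold.*

*(a) The function $\varphi$ is continuously differentiable on $\mathbb R^n$, and for any maximizer $\mu$ in (6),*

$$\varphi'(x)=-\big(a(\mu)I-H(x,\mu)\big)\xi(x). \tag{9}$$

*(b) Under (5), the mapping $\xi(\cdot)$ is Lipschitz on $\Omega$ with constant $6+4\ell/c$.*

*(c) If, in addition, $H(\cdot,\lambda)$ is Lipschitz on $\Omega$ with constant $\ell_2$ for all $\lambda\in\Lambda$, then for all $x_0,x_1\in\Omega$,*

$$\|\varphi'(x_1)-\varphi'(x_0)\|\le\big((2c+\ell)(6+4\ell/c)+\ell_2\|\xi(x_0)\|\big)\|x_1-x_0\|. \tag{10}$$

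*Proof* The right-hand side of (9) equals $\frac{\partial\theta}{\partial x}(x,\mu)$. By Lemma 3.1, it is the same for all maximizers: either $\mu$ is unique, or $\xi(x)=0$. Danskin's theorem then shows that $\varphi$ is Gâteaux differentiable, with derivative (9). This derivative is continuous, because $\Lambda$ is compact and limits of maximizers are maximizers. This proves (a).

Take $x_0,x_1\in\Omega$ with maximizers $\mu_0,\mu_1$. Let $\xi_i,s_i,w_i$ be given by (7), and let $a_i:=a(\mu_i)$. Set

$$e:=x_1-x_0,\qquad t:=\frac{\|\mu_1-\mu_0\|}\rho\le2,\qquad D:=\|\xi_1-\xi_0\|+t\|\xi_1\|,\qquad u:=a_1\xi_1-a_0\xi_0.$$

Since $|a_1-a_0|\le2ct$, we have $\|u\|\le2cD$. We shall estimate from both sides the quantity

$$T:=\langle u,\xi_1-\xi_0\rangle+\langle s_1\mu_1-s_0\mu_0,\mu_1-\mu_0\rangle.$$

Its two terms are equal, respectively, to

$$\frac{a_0+a_1}2\|\xi_1-\xi_0\|^2+\frac{a_1-a_0}2\big(\|\xi_1\|^2-\|\xi_0\|^2\big)$$

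and

$$\frac{s_0+s_1}2\|\mu_1-\mu_0\|^2+\frac{s_1-s_0}2\big(\|\mu_1\|^2-\|\mu_0\|^2\big).$$

By the definitions of $a_i$ and $s_i$, the second summands cancel each other. Therefore,

$$T\ge c\|\xi_1-\xi_0\|^2+\frac c2t^2\|\xi_1\|^2\ge\frac c3D^2. \tag{11}$$

For the upper estimate, let $p(x):=\langle\mu_1-\mu_0,G(x)\rangle$, so that $\|p''\|\le\ell t$ on $\Omega$. Monotonicity of the normal cone gives $\langle w_1-w_0,\mu_1-\mu_0\rangle\ge0$. Hence

$$\begin{aligned}\langle s_1\mu_1-s_0\mu_0,\mu_1-\mu_0\rangle&\le p(x_1)-p(x_0)+\langle p'(x_1),\xi_1\rangle-\langle p'(x_0),\xi_0\rangle\\&\le\langle p'(x_0),e+\xi_1-\xi_0\rangle+\ell\|e\|^2+\ell t\|e\|\|\xi_1\|.\end{aligned}$$

Furthermore,

$$p'(x_0)=g(x_0,\mu_1)-g(x_0,\mu_0)=\big(g(x_0,\mu_1)-g(x_1,\mu_1)\big)-u,$$

and the difference in parentheses has norm at most $\ell\|e\|$. Combining these relations, we get

$$T\le\|u\|\|e\|+\ell D\|e\|+2\ell\|e\|^2\le(2c+\ell)D\|e\|+2\ell\|e\|^2.$$

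With (11), this yields $D^2\le(6+3\ell/c)D\|e\|+6(\ell/c)\|e\|^2$, and consequently

$$D\le(6+4\ell/c)\|e\|. \tag{12}$$

This proves (b).

Finally, by (9),

$$\begin{aligned}\varphi'(x_1)-\varphi'(x_0)={}&-u+\big(H(x_1,\mu_1)-H(x_1,\mu_0)\big)\xi_1+H(x_1,\mu_0)(\xi_1-\xi_0)\\&+\big(H(x_1,\mu_0)-H(x_0,\mu_0)\big)\xi_0.\end{aligned}$$

The norm of this expression is at most $(2c+\ell)D+\ell_2\|e\|\|\xi_0\|$. Now (10) follows from (12). □

For $c\ge2\ell$, the constant in (10) is at most $20c+\ell_2\|\xi(x_0)\|$. In particular, for quadratic $f$ and $G$, the gradient is then globally Lipschitz with constant $20c$, whatever the cone, the dimensions, and the singular values of $G'$.

### 3.3 Exactness

Taking $d=0$ in (8), we see that for all $c>0$ and all $x$,

$$\varphi(x)\le P(x)-\frac c2\|\xi(x)\|^2. \tag{13}$$

Also, for all $c>0$,

$$\xi(x)=0\iff x\text{ is a stationary point of }P, \tag{14}$$

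and $\varphi(x)=P(x)$ at such points. Indeed, if $\xi(x)=0$, then $g(x,\mu)=0$, and (8) gives $L(x,\lambda)\le\varphi(x)=L(x,\mu)$ for all $\lambda\in\Lambda$. Conversely, for a stationary pair we have $\varphi(x)\ge\theta(x,\lambda)=P(x)$, so that (13) forces $\xi(x)=0$.

**Theorem 3.2** *Let (5) hold, and let $c\ge2\ell$. Then the following assertions hold.*

*(a) For all $x\in\Omega$, we have $\frac c2\|\xi(x)\|\le\|\varphi'(x)\|\le\frac{5c}2\|\xi(x)\|$. If also $x+\xi(x)\in\Omega$, then*

$$P(x+\xi(x))+\frac c4\|\xi(x)\|^2\le\varphi(x). \tag{15}$$

*(b) In $\Omega$, the functions $\varphi$ and $P$ have the same stationary points and the same local minimizers, and their values agree at these points.*

*(c) If $\Omega=\mathbb R^n$, they have the same infimum and the same global minimizers.*

*(d) Let $S\subset\mathbb R^n$, $\bar x\in S\cap\Omega$ and $\gamma>0$. If $P(x)\ge P(\bar x)+\gamma\operatorname{dist}(x,S)^2$ near $\bar x$, then the same holds for $\varphi$, with the constant $\frac12\min\{\gamma,c/4\}$.*

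*Proof* The bounds on $\|\varphi'(x)\|$ follow from (9). Write $\xi=\xi(x)$. For every $\lambda\in\Lambda$, Taylor's formula and (8) give

$$L(x+\xi,\lambda)\le m(x;\xi,\lambda)-\frac{a(\lambda)-\ell}2\|\xi\|^2\le\varphi(x)-\frac c4\|\xi\|^2.$$

Maximizing over $\lambda$ proves (15).

The assertion about stationary points follows from (a) and (14). A local minimizer $\bar x$ of either function is thus stationary for both, with $\xi(\bar x)=0$ and $\varphi(\bar x)=P(\bar x)$. If it locally minimizes $\varphi$, then it locally minimizes $P$, by (13). The converse follows from (15), since $x+\xi(x)\to\bar x$ as $x\to\bar x$. This proves (b).

The infima in (c) agree by (13) and (15), and then (b) identifies the minimizers. Assertion (d) follows from (15) and the inequality $\operatorname{dist}(x,S)\le\operatorname{dist}(x+\xi,S)+\|\xi\|$. □

**Corollary 3.1** *Let $X\subset\mathbb R^n$ be compact. Each of the following assertions holds for every sufficiently large $\rho$ and, given $\rho$, for every sufficiently large $c$.*

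*(a) If (1) is calm at a given local solution, then this solution is an unconstrained local minimizer of $\varphi$.*

*(b) If (1) is calm at all its global solutions and $X$ contains one of them, then the minimizers of $\varphi$ over $X$ are exactly the global solutions in $X$.*

*(c) If (4) holds on $X$, then the stationary points of $\varphi$ in $X$ are exactly the KKT points in $X$. Moreover, every unconstrained local minimizer of $\varphi$ lying in $X$ is a local solution of (1).*

*Proof* Assertion (a) follows from Theorem 3.2 (b). Let $X_1:=\{x:\operatorname{dist}(x,X)\le1\}$, and let $\Omega$ be an open ball containing $X_1$. Given $\rho$, take $c\ge2\ell$ so large that $\|g\|\le c$ on $X\times\Lambda$. Then $\|\xi(x)\|\le1$ on $X$.

For (b), let $f^*$ be the optimal value. We claim that for large $\rho$, we have $P>f^*$ at all infeasible points of $X_1$. Otherwise there are $\rho_j\to\infty$ and infeasible $x^j\in X_1$ such that

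$$f(x^j)+\rho_j\operatorname{dist}(G(x^j),K)\le f^*.$$

Any accumulation point of $\{x^j\}$ is a global solution, and calmness fails there. This proves the claim.

Now (15) gives $\varphi(x)\ge f^*+\frac c4\|\xi(x)\|^2$ on $X$. If $\varphi(x)=f^*$, then $\xi(x)=0$ and $P(x)=f^*$, so $x$ is a global solution. At global solutions, $\varphi\le P=f^*$.

For (c), consider the pairs $(x,\lambda)\in X\times K^\circ$ with $g(x,\lambda)=0$ and $\langle\lambda,G(x)\rangle\ge0$. They satisfy $\|\lambda\|\le\bar\rho$ for some $\bar\rho$, since otherwise normalization and passage to the limit would contradict (4). They include all KKT pairs with $x\in X$, and all stationary pairs with $x\in X$ for every $\rho$. Hence these two kinds of pairs coincide when $\rho>\bar\rho$. It remains to apply Theorem 3.2 (b), and to note that a feasible local minimizer of $P$ is a local solution of (1). □

The proofs of Theorems 3.1 and 3.2 use only that $\Lambda$ is a nonempty compact convex subset of the ball of radius $\rho$. They therefore apply to every function of the form $\max_{\lambda\in\Lambda}L(\cdot,\lambda)$, including finite minimax and maximum eigenvalue functions.

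## 4 Globalized Algorithm and Its Convergence Properties

The algorithm performs linesearch for $\varphi$ along the primal sSQP direction, and takes the full dual step. As in [6], there is a descent test, and a cap $\hat\rho$ beyond which $\rho$ is no longer increased. Here the cap may be infinite. The safeguarding step is $\xi(x)$, which is already available once $\varphi(x)$ is evaluated.

**Algorithm 4.1** Choose $\rho\ge1$, $c\ge1$, $\hat\rho\in(0,+\infty]$, $\nu>0$, $\varepsilon\in(0,1/2)$ and $(x^0,\lambda^0)$. For $k=0,1,\ldots$, execute the following steps until $(x^{k+1},\lambda^{k+1})$ is defined.

1. Compute a maximizer $\mu^k$ in (6) for $x=x^k$, and set $\xi^k:=\xi(x^k)$. If (15) fails at $x^k$, double $c$ and set $(x^{k+1},\lambda^{k+1}):=(x^k,\lambda^k)$.

2. If $\rho<\hat\rho$, and either
$$\rho c\|\xi^k\|<\min\{1,\operatorname{dist}(G(x^k),K)\} \tag{16}$$
or
$$\rho R(x^k,\lambda^k)<1\quad\text{and}\quad2\|\lambda^k\|>\rho, \tag{17}$$
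double $\rho$ and set $(x^{k+1},\lambda^{k+1}):=(x^k,\lambda^k)$.

3. If $\xi^k=0$, stop.

4. Seek a least-norm solution $(\zeta^k,\eta^k)$ of (2) at $(x^k,\lambda^k)$, with $\sigma:=\|\xi^k\|$. If there is none, or if it violates
$$\langle\varphi'(x^k),\zeta^k\rangle\le-\nu\max\{\|\zeta^k\|,\|\xi^k\|\}^3, \tag{18}$$
set $(x^{k+1},\lambda^{k+1}):=(x^k+\xi^k,\mu^k)$.

5. Let $\alpha_k$ be the largest $\alpha\in\{1,1/2,1/4,\ldots\}$ such that
$$\varphi(x^k+\alpha\zeta^k)\le\varphi(x^k)+\varepsilon\alpha\langle\varphi'(x^k),\zeta^k\rangle. \tag{19}$$
Set $(x^{k+1},\lambda^{k+1}):=(x^k+\alpha_k\zeta^k,\lambda^k+\eta^k)$.

The linesearch is finite, by (18) and Theorem 3.1 (a). If the algorithm stops, then $x^k$ is stationary for $P$. If it stops with $\rho<\hat\rho$, then $x^k$ is a KKT point, because (16) has failed. The least-norm requirement is the usual localization of subproblem solutions, and is needed only in Section 5.

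**Theorem 4.1** *Suppose that Algorithm 4.1 generates an infinite sequence, and that $\{x^k\}$ is bounded.*

*(a) If $\rho$ is changed finitely many times, then so is $c$, and every accumulation point of $\{x^k\}$ is stationary for $P$. If the final value of $\rho$ is less than $\hat\rho$, all these points are KKT points of (1).*

*(b) If $\rho$ is changed infinitely many times, then (4) fails at some accumulation point of $\{x^k\}$.*

*Proof* (a) Once $\rho$ is fixed, the vectors $\xi^k$ are bounded, because $c\ge1$. By Theorem 3.2 (a), applied on a large ball, (15) holds at all iterates as soon as $c$ is large enough. Hence $c$ is eventually fixed as well.

From then on, the step $x^{k+1}=x^k+\xi^k$ decreases $\varphi$ by at least $\frac c4\|\xi^k\|^2$, by (13) and (15). Step 5 decreases it by at least $\varepsilon\nu\alpha_k\|\xi^k\|^3$. These decreases tend to zero, since $\{x^k\}$ is bounded.

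Suppose that $\|\xi^k\|\ge\omega>0$ along a subsequence. Then all but finitely many of the corresponding iterations use step 5. By (18), their directions $\zeta^k$ are bounded, and $\langle\varphi'(x^k),\zeta^k\rangle\le-\nu\omega^3$. Since $\varphi'$ is uniformly continuous on bounded sets, the stepsizes $\alpha_k$ are bounded away from zero, which is a contradiction.

Thus $\xi^k\to0$. By the continuity of $\xi(\cdot)$ and (14), accumulation points are stationary for $P$. If $\rho<\hat\rho$, then (16) fails for all large $k$, so these points are feasible.

(b) Pass to a subsequence on which $\rho$ is doubled because of one and the same test, and on which $x^k$ converges. It suffices to find $\tilde\lambda^k\in K^\circ$ such that

$$\|\tilde\lambda^k\|\to\infty,\qquad g(x^k,\tilde\lambda^k)\to0,\qquad\langle\tilde\lambda^k,G(x^k)\rangle\ge-o(\|\tilde\lambda^k\|).$$

Indeed, any accumulation point of $\tilde\lambda^k/\|\tilde\lambda^k\|$ then violates (4).

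Suppose that the test is (16). Then $c\|\xi^k\|<1/\rho\to0$, and so $g(x^k,\mu^k)\to0$. If $\|\mu^k\|<\rho$, the vector $w$ in (7) belongs to $K$, whence

$$\operatorname{dist}(G(x^k),K)\le(\|G'(x^k)\|+1)\|\xi^k\|.$$

For large $\rho$, this contradicts (16). Hence $\|\mu^k\|=\rho$. Since $0\in\Lambda$, we have $\langle w,\mu^k\rangle\ge0$, and therefore

$$\langle\mu^k,G(x^k)\rangle\ge-\|\mu^k\|\|G'(x^k)\|\|\xi^k\|.$$

We can take $\tilde\lambda^k:=\mu^k$.

Suppose that the test is (17). Take $\tilde\lambda^k:=\pi_{K^\circ}(\lambda^k+G(x^k))$. Then $\tilde\lambda^k-\lambda^k\to0$. The Moreau decomposition gives $\langle\tilde\lambda^k,G(x^k)\rangle=\langle\tilde\lambda^k,\tilde\lambda^k-\lambda^k\rangle$, and the required properties follow from (17). □

## 5 Convergence Rate Analysis

In this section, the second derivatives of $f$ and $G$ are assumed to be locally Lipschitz. By Theorem 3.1, $\varphi'$ is then locally Lipschitz.

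### 5.1 The Stabilized SQP Step with a Primal Stabilization Parameter

Let $(\bar x,\bar\lambda)$ be a KKT pair, and set $\delta(x,\lambda):=\|x-\bar x\|+\operatorname{dist}(\lambda,\mathcal M(\bar x))$. We use two conditions. The first is the error bound

$$\delta(x,\lambda)=O(R(x,\lambda))\quad\text{as }(x,\lambda)\to(\bar x,\bar\lambda). \tag{20}$$

The second is uniform quadratic growth of the augmented Lagrangian: for some $\beta,\gamma>0$,

$$f(x)+\langle\hat\lambda,G(x)-v\rangle+\beta\|G(x)-v\|^2\ge f(\bar x)+\gamma\|x-\bar x\|^2 \tag{21}$$

for all $v\in K$, all $x$ near $\bar x$, and all $\hat\lambda\in\mathcal M(\bar x)$ near $\bar\lambda$.

For equality and inequality constraints, both conditions follow from the second-order sufficient condition (SOSC), that is, from positive definiteness of $H(\bar x,\bar\lambda)$ on the critical cone. No constraint qualification or strict complementarity is needed; see [5, Section 1.3] for (20) and [30, Section 3] for (21).

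For $K=\{0\}$, the multiplier $\bar\lambda$ is called *noncritical* if no nonzero $\zeta\in\ker G'(\bar x)$ satisfies $H(\bar x,\bar\lambda)\zeta\in\operatorname{im}G'(\bar x)^{\rm T}$. This property also implies (20) [4].

In [3, 4], $\sigma$ is of the order of the primal-dual error $\delta$. Our parameter can be much smaller, so we derive the estimates we need.

**Proposition 5.1** *Let $(\bar x,\bar\lambda)$ be a KKT pair. Suppose that (20) and (21) hold, or that $K=\{0\}$ and $\bar\lambda$ is noncritical. Fix $\kappa\ge1$.*

*Then there is $C>0$ with the following property. Let $(x,\lambda)$ be close enough to $(\bar x,\bar\lambda)$, let $r:=\|x-\bar x\|>0$, and let $r/\kappa\le\sigma\le\kappa r$. Then (2) is solvable, and its least-norm solutions satisfy*

$$\|(\zeta,\eta)\|\le C\delta(x,\lambda),\qquad\delta(x+\zeta,\lambda+\eta)\le Cr\,\delta(x,\lambda). \tag{22}$$

*Proof* Write $\delta:=\delta(x,\lambda)$ and $H:=H(x,\lambda)$. We first exhibit a solution of norm $O(\delta)$.

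Assume (21), and let $\hat\lambda:=\pi_{\mathcal M(\bar x)}(\lambda)$. For $z\in\mathbb R^n$ and $v\in K$, put

$$\zeta:=\bar x+z-x,\qquad e:=G(x)+G'(x)\zeta-v,$$

and consider the function

$$\langle f'(x),\zeta\rangle+\frac12\langle H\zeta,\zeta\rangle+\langle\lambda,e\rangle+\frac{\|e\|^2}{2\sigma}. \tag{23}$$

Up to a term independent of $(z,v)$, it equals

$$F(z,v):=\langle b,z\rangle+\frac12\langle Hz,z\rangle-\langle\hat\lambda,v\rangle+\langle\lambda-\hat\lambda,e\rangle+\frac{\|e\|^2}{2\sigma},$$

where $b:=g(x,\hat\lambda)-H(x-\bar x)=O(r\delta)$. At $(z,v)=(0,G(\bar x))$ we have $e=O(r^2)$, and so $F(0,G(\bar x))=O(r\delta^2)$.

Next, observe that

$$L(\bar x+z,\hat\lambda)=f(\bar x)+\tfrac12\langle Hz,z\rangle+O\big((\delta+\|z\|)\|z\|^2\big),$$

$$\|G(\bar x+z)-v\|^2\le2\|e\|^2+O(\|z\|^4+r^4).$$

Hence, for $z$ in a small fixed closed ball $B$ around zero, (21) gives

$$\tfrac12\langle Hz,z\rangle-\langle\hat\lambda,v\rangle\ge\tfrac\gamma2\|z\|^2-2\beta\|e\|^2-O(r^4).$$

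Since $\sigma$ is small, Young's inequality yields

$$F(z,v)\ge\frac\gamma4\|z\|^2+\frac{\|e\|^2}{8\sigma}-O(r\delta^2)\qquad\forall\,(z,v)\in B\times K.$$

Thus $F$ attains its minimum over $B\times K$, and at a minimizer $\|z\|^2+\|e\|^2/\sigma=O(r\delta^2)$. In particular, $z$ is interior to $B$. The optimality conditions for (23) are then exactly (2), with $\eta:=e/\sigma$. Both $\zeta$ and $\eta$ are $O(\delta)$.

Now let $K=\{0\}$, and let $\bar\lambda$ be noncritical. Let $\Pi$ be the orthogonal projector onto $\ker G'(\bar x)^{\rm T}$. Consider the system

$$H\zeta+G'(x)^{\rm T}\eta=p,\qquad G'(x)\zeta-\sigma\eta=q.$$

At $(\bar x,\bar\lambda)$ and $\sigma=0$, its matrix has kernel $\{0\}\times\ker G'(\bar x)^{\rm T}$. Therefore,

$$\|\zeta\|+\|\eta-\Pi\eta\|\le O(\|p\|+\|q\|)+o(\|(\zeta,\eta)\|).$$

Applying $\Pi$ to the second equation, and using $\Pi G'(x)=O(r)$, gives $\|\Pi\eta\|\le O(\|\zeta\|)+\|\Pi q\|/\sigma$. It follows that

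$$\|(\zeta,\eta)\|=O\big(\|p\|+\|q\|+\|\Pi q\|/\sigma\big).$$

In particular, the system is nonsingular. In (2), we have $p=O(\delta)$, $q=O(r)$ and $\Pi q=O(r^2)$, so the solution is $O(\delta)$.

The solution set of (2) is closed, and thus the first estimate in (22) holds in both cases. By (2), Taylor's formula, and nonexpansiveness of the projection,

$$R(x+\zeta,\lambda+\eta)=O\big(\|\zeta\|^2+\|\zeta\|\|\eta\|+\sigma\|\eta\|\big)=O\big((\|\zeta\|+r)\delta\big).$$

Let $\delta_+:=\delta(x+\zeta,\lambda+\eta)$. Since $\|\zeta\|\le r+\delta_+$, the error bound (20) gives $\delta_+=O((r+\delta_+)\delta)$. For small $\delta$, this implies the second estimate in (22). □

### 5.2 Absence of the Maratos Effect

The next result applies to any superlinear step and does not mention multipliers. It verifies for $\varphi$ conditions of the kind identified in [6, Proposition 5.2]; see also [31]. The use of semialgebraicity to obtain directional derivatives follows [32]. Polyhedral, second-order and positive semidefinite cones are all semialgebraic.

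**Theorem 5.1** *Let $f''$ and $G''$ be locally Lipschitz, let $K$ be semialgebraic, and let $0<\varepsilon<1/2$. Suppose that for some $\gamma>0$,*

$$P(x)\ge P(\bar x)+\gamma\|x-\bar x\|^2\quad\text{for all }x\text{ near }\bar x. \tag{24}$$

*Then there exist $\kappa\ge1$ and $\tau>0$ such that the following assertions hold whenever $x$ satisfies (15) and $0<r:=\|x-\bar x\|\le\tau$.*

*(a) $r/\kappa\le\|\xi(x)\|\le\kappa r$.*

*(b) If $\|x+\zeta-\bar x\|\le\tau r$, then*

$$\langle\varphi'(x),\zeta\rangle\le-r^2/\kappa,\qquad\varphi(x+\zeta)\le\varphi(x)+\varepsilon\langle\varphi'(x),\zeta\rangle.$$

If (5) holds around $\bar x$ with $c\ge2\ell$, then (15) is automatic near $\bar x$, by Theorem 3.2.

*Proof* The point $\bar x$ is stationary for $P$. Hence $\xi(\bar x)=0$, $\varphi'(\bar x)=0$ and $\varphi(\bar x)=P(\bar x)$. We first prove that

$$\langle\varphi'(x),x-\bar x\rangle=2(\varphi(x)-\varphi(\bar x))+o(r^2). \tag{25}$$

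Replace $f$ and $G$ by their second-order Taylor polynomials at $\bar x$, and mark the resulting objects by tildes. Then $\tilde\xi(\bar x)=0$, so both $\xi(x)$ and $\tilde\xi(x)$ are $O(r)$, by Theorem 3.1 (b). According to (8),

$$\varphi(x)=\min_d\max_{\lambda\in\Lambda}m(x;d,\lambda),$$

with the minimum attained at $\xi(x)$. The same holds for $\tilde\varphi$. For $d=O(r)$, we have $m-\tilde m=O(r^3)$ uniformly in $\lambda\in\Lambda$. Therefore $\chi:=\varphi-\tilde\varphi$ satisfies $\chi(x)=O(r^3)$.

By Theorem 3.1 (c), $\chi'$ is Lipschitz near $\bar x$. For a unit vector $y$ and $t:=r^{3/2}$, this gives

$$t\langle\chi'(x),y\rangle\le|\chi(x+ty)|+|\chi(x)|+O(t^2)=O(r^3).$$

Thus $\chi'(x)=O(r^{3/2})$.

By the Tarski–Seidenberg theorem, $\tilde\varphi$ and $\tilde\varphi'$ are semialgebraic. For each $y$, the semialgebraic curve $t\mapsto\tilde\varphi'(\bar x+ty)/t$ is bounded as $t\to0+$, and so it has a limit $A(y)$. The mapping $A$ is positively homogeneous. Since $\tilde\varphi'$ is Lipschitz near $\bar x$, convergence is uniform on the unit sphere. We conclude that

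$$\varphi'(\bar x+y)=A(y)+o(\|y\|).$$

Integration along the segment gives $\varphi(\bar x+y)-\varphi(\bar x)=\frac12\langle A(y),y\rangle+o(\|y\|^2)$, which proves (25).

Set $E:=\varphi(x)-\varphi(\bar x)$. By (15) and (24), we have $E\ge\gamma_1r^2$, where $\gamma_1:=\frac12\min\{\gamma,c/4\}$. Then (25) gives $\|\varphi'(x)\|\ge\gamma_1r$ for small $r$. Together with (9) and $\xi(x)=O(r)$, this proves (a).

For $\zeta$ as in (b), relation (25) and the Lipschitz continuity of $\varphi'$ give

$$\langle\varphi'(x),\zeta\rangle=-2E+o(r^2)+O(\tau r^2),\qquad\varphi(x+\zeta)-\varphi(x)=-E+O(\tau^2r^2).$$

Since $E\ge\gamma_1r^2$ and $2\varepsilon<1$, both inequalities in (b) follow for small $\tau$ and large $\kappa$. □

### 5.3 Rate of Convergence of the Algorithm

**Theorem 5.2** *Let $f''$ and $G''$ be locally Lipschitz, and let $K$ be semialgebraic. Suppose that Algorithm 4.1 generates an infinite sequence and changes $\rho$ and $c$ finitely many times. Let a KKT pair $(\bar x,\bar\lambda)$ be an accumulation point of $\{(x^k,\lambda^k)\}$, and assume one of the following:*

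*(i) $\|\bar\lambda\|<\hat\rho$, and (20) and (21) hold (for equality and inequality constraints, SOSC implies these two conditions);*

*(ii) $K=\{0\}$, $\bar\lambda$ is noncritical, and (24) holds for the final value of $\rho$.*

*Then for all large $k$, the sSQP direction is accepted with $\alpha_k=1$. The whole sequence converges to $(\bar x,\bar\lambda)$, and*

$$\|(x^{k+1}-\bar x,\lambda^{k+1}-\bar\lambda)\|=O\big(\|x^k-\bar x\|\,\|(x^k-\bar x,\lambda^k-\bar\lambda)\|\big). \tag{26}$$

*In particular, primal-dual convergence is Q-quadratic, and primal convergence is Q-superlinear.*

By Theorem 4.1, the assumption on the parameters holds whenever $\{x^k\}$ is bounded and $\hat\rho$ is finite, with no constraint qualification. For $\hat\rho=+\infty$, it holds if $\{x^k\}$ is bounded and its accumulation points satisfy (4).

*Proof* We first verify (24) in case (i). If the final $\rho$ is at least $\hat\rho$, then $\rho>\|\bar\lambda\|$. Otherwise (17) fails for all large $k$, and so $2\|\bar\lambda\|\le\rho$. In either case, $\rho>\|\bar\lambda\|$. Taking $\hat\lambda=\bar\lambda$ and $v=\pi_K(G(x))$ in (21) then gives (24).

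Consider an iteration after the last change of parameters, with $(x^k,\lambda^k)$ close to $(\bar x,\bar\lambda)$. Write $r_k:=\|x^k-\bar x\|$ and $\delta_k:=\delta(x^k,\lambda^k)$. Then (15) holds at $x^k$, and $r_k>0$ because the algorithm does not stop.

By Theorem 5.1 (a), Proposition 5.1 applies with $\sigma=\|\xi^k\|$. Hence

$$\|x^k+\zeta^k-\bar x\|\le C\delta_kr_k\le\tau r_k.$$

The right-hand side of (18) is $O(r_k^3)$. Theorem 5.1 (b) therefore shows that (18) holds, and that (19) holds with $\alpha=1$.

Consequently, the primal-dual step has length at most $C\delta_k$, and $\delta_{k+1}\le Cr_k\delta_k\le\delta_k/2$. Start from an iterate sufficiently close to $(\bar x,\bar\lambda)$. By induction, all later steps have total length at most $2C\delta_k$, and the iterates stay in the neighbourhood where the argument applies. The sequence thus converges, necessarily to $(\bar x,\bar\lambda)$. The left-hand side of (26) is at most $2C\delta_{k+1}\le2C^2r_k\delta_k$, which completes the proof. □

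Unlike [6], Theorem 5.2 makes no assertion about stationary points that are not local minimizers. At such points, $\varphi$ has no local minimum either, by (13).

## 6 Examples

*Example 6.1* (The function of Di Pillo and Grippo need not be exact.) Let $f(x)=G(x)=x^2$ and $K=\{0\}$, as in [6, Example 5.1]. The only feasible point is $0$. With $t:=1+\lambda$, the merit function of [6, 7] is

$$L+\frac{c_1}2G^2+\frac{c_2}2g^2=(t+2c_2t^2)x^2+\frac{c_1}2x^4.$$

For any $c_1,c_2>0$, its global minimizers are given by $t=-1/(4c_2)$ and $x^2=1/(8c_1c_2)$. They are infeasible.

In contrast, $\theta(x,\lambda)=(t-2t^2/a(\lambda))x^2$. Hence $\varphi(x)=\omega x^2$, and the choice $\lambda=0$ shows that $\omega\ge1-1/c$. For $c>1$, the solution is the unique stationary point and the global minimizer of $\varphi$.

*Example 6.2* (A constant weight does not give smoothness.) Let $f=0$, $K=\mathbb R^2_-$, and

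$$G(x)=(-x_1-x_2,\ x_1^2-x_1-x_2).$$

This problem is convex and satisfies MFCQ. Replace $a(\cdot)$ by the constant $c$, and take $x=(0,-t)$ with $0<t<2\rho/c$. The maximizers in (6) are then all $\mu\ge0$ with $\mu_1+\mu_2=ct/2$. For them,

$$\frac{\partial\theta}{\partial x}(x,\mu)=-\frac{ct}2(1,1)+(t\mu_2,0).$$

These gradients differ. By Danskin's theorem, the resulting function is nondifferentiable at points arbitrarily close to the solution $0$, for all $c$ and $\rho$.

*Example 6.3* (Second-order smoothness is impossible.) Let $f=0$, with the constraint $x\ge0$ on $\mathbb R$. A twice differentiable function vanishing on the solution set $[0,\infty)$ is $o(x^2)$ at $0$. It therefore cannot have the growth property of Theorem 3.2 (d). In this sense, the Lipschitz continuity of $\varphi'$ cannot be improved.

*Example 6.4* (Smoothness in the data is impossible.) Minimize $x$ subject to $x\ge p$ and $x\ge-p$, where $p$ is a parameter. MFCQ holds, and the optimal value is $|p|$. By Theorem 3.2 (c), $\min\varphi=|p|$ for all $p$, with any fixed $\rho>1$ and $c>0$.

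Suppose that some function $\psi(x,u,p)$, with auxiliary variables $u$ in a fixed set, is differentiable in $p$ and satisfies $\min_{x,u}\psi=|p|$ for all small $p$. Let $(\bar x,\bar u)$ be a minimizer for $p=0$. Then $\psi(\bar x,\bar u,p)\ge|p|$, with equality at $p=0$, contradicting differentiability. Thus no formula smooth in the problem data reproduces optimal values uniformly under MFCQ. Our function is smooth in $x$, but not in the data.

## 7 Conclusions

Dual stabilization turns the value of a linearized subproblem into a continuously differentiable penalty function, with no regularity assumption on the constraints. When its proximal parameter dominates the second derivatives of the data, this function has the same stationary points and local minimizers as the nonsmooth penalty function. Smooth exact penalization is thereby available for calm problems, including those with nonunique multipliers. As an application, we obtained a linesearch sSQP method for conic constraints, with the global properties of Theorem 4.1 and the quadratic rate of Theorem 5.2.

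The price is one convex subproblem per evaluation of the merit function. We have not tested the algorithm numerically, and we make no claim about its efficiency far from solutions.
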